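# Minimax Limits of the Adjacent Deviation Subspace under Finite Variance: The Spacing Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjacent deviation subspace (ADS) of Yu, Feng and Zhu (2025) is the range of the scatter operator $G$ of a piecewise constant sequence of $n$ mean functions. This paper determines how accurately $G$ can be estimated when the errors are independent and only a bound on their second moments is known. Normalize this bound to one, and suppose that there are at most $K\ge2$ changes and that every segment has length at least $m$, where $2\le m\le n/2$ and $K,m$ are given. Over $\{\operatorname{tr}G\le\Gamma\}$, the minimax Hilbert–Schmidt risk is, up to universal constants,
$$
\min\{\Gamma,\sqrt\Gamma+\psi\},\qquad \psi=Km\Big\{\Big(1+\frac{\sqrt{n/m}}{K}\Big)^{2/m}-1\Big\}.
$$
For fixed $m$ and $K\le\sqrt n$, we have $\psi\asymp K^{1-2/m}n^{1/m}$, so the exponent depends on the integer value of the spacing. The same $\psi$ is the detection boundary for $\operatorname{tr}G$. Among models whose ADS has dimension at most $\sqrt{n/m}$, it is also the eigenvalue threshold for recovering the ADS and its dimension. The lower bound uses Poisson errors. The upper bound is attained in polynomial time by an estimator based on a very unbalanced data split. We also construct models in which the ADS is estimated consistently, although no method locates more than a vanishing fraction of the changes.

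## 1 Introduction

Functional observations are usually reduced to a few scores before they are analyzed, most often by functional principal components (Ramsay and Silverman, 2005). These components follow the directions of largest variance, which may be unrelated to the directions in which the mean changes.

Change point detection goes back to Page (1954). For functional means, Berkes et al. (2009) use principal component scores, Aue et al. (2018) use the whole curve, and Zhao and Feng (2026) use ridge regularization. Another approach projects the data onto the span of the jumps. It was developed for vectors by Zhu et al. (2025), for kernel embeddings by Yu et al. (2026), and for functional data by Yu, Feng and Zhu (2025), hereafter YFZ, who call this span the ADS.

YFZ estimate the operator $\Delta=G/n$ with error $O_p(n^{-1/2})$, assuming only second moments and segment lengths proportional to $n$. Their dimension criterion uses a ridge of larger order than $n^{-1/2}$. Under further conditions, their test detects jumps of order $n^{-1/4}$. On the scale of $G$, all three statements correspond to the resolution $\sqrt n$. Their estimator uses only adjacent differences and the sample covariance, so it makes sense for very short segments too. This raises two questions. When is the resolution $\sqrt n$ optimal? When it is not, how far can it be improved without assuming more moments?

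Several earlier results bear on these questions. For an $s$-sparse Gaussian mean in $\mathbb R^d$, the corresponding resolution is $s\log(1+\sqrt d/s)$ (Baraud, 2002; Collier et al., 2017). Comminges et al. (2021) obtain polynomial rates for sparse vectors under polynomial tails, with no segment structure. Hao et al. (2023) give a minimax theory for variance estimation under a spacing condition, within a class of unbiased quadratic estimators. Verzelen et al. (2023) find optimal conditions for detecting individual changes under sub-Gaussian noise, and Cho and Kirch (2022) give sufficient conditions under heavy tails. Li et al. (2023) obtain nearly minimax change point tests under heavy tails, and show that a logarithmic spacing condition can restore sub-Gaussian rates. We know of no earlier result giving the sharp rate under finite variance jointly in the spacing and the number of changes, even for scalar data.

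In this paper, we obtain that rate for every $K\ge2$ and $2\le m\le n/2$, for independent errors and given bounds on the variance, the number of changes and the spacing. The optimal resolution is $\psi$. It equals $\sqrt{2n}$ when $m=2$, so the resolution of YFZ cannot then be improved, even with only two changes. For bounded $K$ it falls to $n^{1/3}$ at $m=3$ and to $n^{1/4}$ at $m=4$, and it reaches the Gaussian order when $m$ is logarithmic. The main work is the upper bound. The change points are unknown, the segments may have very different lengths, and the error law may vary with the observation. Moreover, ordinary sample splitting would halve the spacing and so change the exponent.

Section 2 presents the lower bound, the estimator, and the results on the ADS and its dimension. Section 3 treats testing, and Section 4 treats locations. Section 5 lists the limitations. All proofs are in the Supplementary Material that follows.

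## 2 The ADS under Finite Variance

### 2.1 Notation and Problem Setup

Let $\mathcal H$ be $L^2(\mathcal T)$, or any real separable Hilbert space of dimension at least two. Write $(x\otimes y)z=\langle y,z\rangle x$ and $x\odot y=(x\otimes y+y\otimes x)/2$. For a finite-rank operator $A$, put
$$
\|A\|_\circ^2=\|A\|_{HS}^2+(\operatorname{tr}A)^2 .
$$
This norm comes from an inner product, and $\|x\odot y\|_\circ^2\le2\|x\|^2\|y\|^2$. The letters $c,C$ denote positive universal constants. Intervals of indices contain only integers.

We observe
$$
Y_i=\mu_i+\epsilon_i\in\mathcal H,\qquad 1\le i\le n .
$$
An index $z$ is a change point if $\mu_z\ne\mu_{z+1}$. A segment is a maximal interval on which the mean is constant. Throughout, $K\ge2$, $m\ge2$ and $n\ge2m$ are integers.

**Assumption 2.1.** The errors are independent, with $E\epsilon_i=0$ and $E\|\epsilon_i\|^2\le1$.

**Assumption 2.2.** There are at most $K$ change points, and every segment has length at least $m$.

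Let $\mathcal M$ be the class of models satisfying both assumptions. A general known variance bound $\sigma^2$ is handled by dividing the data by $\sigma$.

**Definition 2.1.** Let $\bar\mu=n^{-1}\sum_i\mu_i$ and
$$
G=\sum_{i=1}^n(\mu_i-\bar\mu)\otimes(\mu_i-\bar\mu).
$$
The ADS is the range of $G$, which equals the span of the jumps. We denote its dimension by $q$, the orthogonal projection onto it by $P$, and the positive eigenvalues of $G$ by $\lambda_1\ge\dots\ge\lambda_q$.

Clearly $q\le K$. If the segments have means $\mu^{(k)}$ and relative lengths $c_k$, then
$$
\frac Gn=\frac12\sum_{k,l}c_kc_l\,(\mu^{(k)}-\mu^{(l)})\otimes(\mu^{(k)}-\mu^{(l)}).
$$
Up to the factor $1/2$, this is the target operator of YFZ.

### 2.2 A Lower Bound

Put $y=\sqrt{n/m}/K$ and
$$
\psi=Km\{(1+y)^{2/m}-1\}.
$$
The inequality $e^x-1\ge x$ and Bernoulli's inequality give
$$
\max\{2,\min(K,\sqrt{n/m})\}\le2K\log(1+y)\le\psi\le2\sqrt{n/m}. \tag{2.1}
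$$
The table shows the main regimes. Only in its second row do the constants depend on $m$.

| Regime | Order of $\psi$ |
|---|---|
| $m=2$ | $\sqrt n$ |
| $m$ fixed, $K\le\sqrt n$ | $K^{1-2/m}n^{1/m}$ |
| $K\le\sqrt{n/m}$ and $m\ge\log\{en/(mK^2)\}$ | $K\log\{en/(mK^2)\}$ |
| $K\ge\sqrt{n/m}$ | $\sqrt{n/m}$ |

**Theorem 2.1.** Let $v\in\mathcal H$ be a unit vector and $0<\lambda\le\psi/24$. There exist an i.i.d. error law supported on $\operatorname{Span}\{v\}$ and a prior on mean sequences, satisfying Assumptions 2.1 and 2.2, such that $G=\lambda\,v\otimes v$ for every sequence in the prior and
$$
\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{12\lambda/\psi}.
$$
Here $\mathbb P_0$ is the law of the data with zero mean, and $\mathbb P_1$ is the mixture under the prior.

**Remark 2.1.** The error law is the same under both hypotheses and may be revealed to the statistician. It depends on $n$, $K$, $m$ and $\lambda$. Section S1 also gives a single fixed law for which $\operatorname{TV}\le1/2$ at some $\lambda\ge c\psi/\log^2n$, for all $n,K,m$.

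### 2.3 Estimation of the ADS Operator

Extend the data, means and errors to $\mathbb Z$ with period $n$. The extended mean has at most $K+1$ change points per period, and they are at least $m$ apart. Set
$$
t=\psi/K,\qquad R=(1+t/m)^m=(1+y)^2,
$$
so that $n/m\le K^2R$ and $\log R\le t$. Call the problem *sparse* if $m\ge3$ and $t\ge12$, and *dense* otherwise. Let
$$
r=\lceil m/t\rceil\quad\text{(sparse case)},\qquad r=\lfloor(m+1)/3\rfloor\quad\text{(dense case)}.
$$
Put $N=\lfloor n/m\rfloor$, $w=n/N$ and $p_j=\lfloor jw\rfloor$. Then $m\le p_{j+1}-p_j\le2m$ and $p_{j+N}=p_j+n$. For a periodic sequence $Z$, define
$$
(T_uZ)_j=\frac1r\sum_{l=1}^rZ_{u+p_j+l},\qquad 0\le j<N .
$$

For each $u\in\{1,\dots,n\}$ and $h\in\{r,2r\}$, we choose a partition $\mathcal C_{u,h}$ of $\{0,\dots,N-1\}$ into intervals, called cells. Let $\Pi_{u,h}$ replace each entry of a sequence by its cell average. Define
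$$
Q_{u,h}(Z)=w\sum_{j=0}^{N-1}(\Pi_{u,h}T_uZ)_j\odot(\Pi_{u,h}T_{u+h}Z)_j,
$$
$$
\hat G=\frac1n\sum_{u=1}^n\big\{2Q_{u,r}(Y-\bar Y)-Q_{u,2r}(Y-\bar Y)\big\}. \tag{2.2}
$$
In the dense case all cells are singletons. In the sparse case we fix $(u,h)$ and build the partition in three steps.

**Data splitting.** Hold out the indices $u+p_j+l$ and $u+p_j+h+l$, for $j\in\mathbb Z$ and $1\le l\le r$. All other indices are *training* indices. Any $m$ consecutive integers include at most $2r$ held-out indices.

Put $\nu_0=m-3r+1$ and $\nu_s=2^s\nu_0$. If $t\ge m$, then $r=1$ and $\nu_0=m-2$. If $t<m$, then $r\le2m/t\le m/6$ and $\nu_0>m/2$. In both cases $3r\le m$ and $\nu_0\ge m/3$.

**Confidence balls.** A *probe* of level $0$ is an interval $(kr,\,kr+m-r+1]$ with $k\in\mathbb Z$. A probe of level $s\ge1$ is an interval $(k2^sm,\,(k+1)2^sm]$, where only levels with $2^sm\le\min(n,4Rm)$ are used. A probe of level $s$ contains at least $\nu_s$ training indices. Set
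$$
\Lambda=\min(m,t)(1+t/m)^{m-2},\qquad L=\lceil\log\Lambda\rceil,
$$
$$
b_s=\min(\nu_s,L),\qquad g_s=\lfloor\nu_s/b_s\rfloor,\qquad\tau_s=2\Lambda^{1/b_s}.
$$
For a probe $I$ of level $s$, divide its first $b_sg_s$ training observations into $b_s$ consecutive groups of size $g_s$, with averages $U_1,\dots,U_{b_s}$. Let
$$
\Phi_I(x)=\prod_{k=1}^{b_s}\big(1+g_s\|U_k-x\|^2\big)^{1/b_s}.
$$
The center $c_I$ of the ball is the first minimizer of $\Phi_I$ among $U_1,\dots,U_{b_s}$. Its radius is $\rho_I=\{2\tau_s\Phi_I(c_I)/g_s\}^{1/2}$.

**Partition.** The *core* of an interval $J=\{j_1,\dots,j_2\}$ is $(u+p_{j_1},\,u+p_{j_2+1}]$. Its *reach* is the core enlarged by $m$ indices on each side. Call $J$ *admissible* if $|J|=1$, or if $|J|\le\lceil R\rceil$ and
$$
\|c_I-c_{I'}\|\le\rho_I+\rho_{I'}\quad\text{for all probes }I,I'\text{ contained in its reach}. \tag{2.3}
$$
Form $\mathcal C_{u,h}$ from left to right, always taking the longest admissible cell. Subintervals of admissible intervals are admissible, so no admissible partition has fewer cells.

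All these steps take polynomial time, given the inner products $\langle Y_i,Y_j\rangle$. The following expansion is the basis of all our upper bounds.

**Theorem 2.2.** There is a universal constant $C_0$ such that, under Assumptions 2.1 and 2.2,
$$
\hat G=G+\mathcal L+\mathcal E,\qquad\mathcal L=G^{1/2}\Xi+\Xi^*G^{1/2},
$$
where the random finite-rank operators $\Xi$, $\mathcal L$ and $\mathcal E$ satisfy
$$
E\|\Xi\|_{HS}^2\le9q,\qquad E\|\mathcal L\|_\circ^2\le72\operatorname{tr}G,\qquad E\|\mathcal E\|_\circ\le C_0\psi .
$$

**Theorem 2.3.** For every $\Gamma>0$,
$$
c\min\{\Gamma,\sqrt\Gamma+\psi\}\le\inf_{\tilde G}\ \sup_{\mathcal M:\ \operatorname{tr}G\le\Gamma}E\|\tilde G-G\|_{HS}\le C\min\{\Gamma,\sqrt\Gamma+\psi\}.
$$
The same bounds hold for estimating $\operatorname{tr}G$ under absolute loss. The lower bounds remain valid for i.i.d. errors and $q\le1$.

**Remark 2.2.** The resolution $\psi$ has order $\sqrt n$ exactly when $m=2$, or when $m$ is bounded and $K\gtrsim\sqrt n$. In the asymptotic setting of YFZ, $m\asymp n$ and $\psi\asymp1$. There their rate $n^{-1/2}$ for $\Delta$ is optimal for signals of fixed size, while the optimal error at $\operatorname{tr}\Delta\asymp n^{-1}$ is of order $n^{-1}$.

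**Remark 2.3.** Several ingredients are borrowed. The combination of lags in (2.2) uses the bias identity of Müller and Stadtmüller (1999) and Hao et al. (2023). Choosing the simplest fit under multiscale constraints follows Davies and Kovac (2001) and Frick et al. (2014). The balls are related to the logarithmic moment bounds of Catoni (2012) and to selection among group means (Hsu and Sabato, 2016). Li et al. (2023) also separate selection from aggregation by splitting the sample.

The exact exponent comes from the unbalanced split. When $t\ge m$, selection sees all but two observations of a shortest segment. Averaging over $u$ then gives the linear term its full-sample order.

### 2.4 Dimension Estimation and Recovery of the ADS

Fix $\alpha\in(0,1/2)$. Let $\hat q$ be the number of eigenvalues of $\hat G$ exceeding $C_0\psi/\alpha$, and let $\hat P$ project onto the span of the corresponding eigenfunctions.

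**Theorem 2.4.**

(i) Suppose that Assumptions 2.1 and 2.2 hold. Then $\Pr(\hat q>q)\le\alpha$. If $q\ge1$ and $\lambda_q\ge(4C_0\psi+72q)/\alpha$, then with probability at least $1-2\alpha$,
$$
\hat q=q\quad\text{and}\quad\|\hat P-P\|_{HS}\le17\sqrt{\frac{q}{\alpha\lambda_q}}+\frac{6C_0\psi}{\alpha\lambda_q}.
$$

(ii) Let $0<\lambda\le\psi/400$. Every estimator of $q$ errs with probability at least $1/4$ in some model of $\mathcal M$ with $q=0$, or with $q=1$ and $\lambda_1=\lambda$. Every estimator $\tilde P$ satisfies $\Pr(\|\tilde P-P\|_{HS}\ge2^{-1/2})\ge1/4$ in some model of $\mathcal M$ with $q=1$ and $\lambda_1=\lambda$.

**Remark 2.4.** If $q\le\sqrt{n/m}$, then $q\le\psi$ by (2.1). Over such models the two parts match, and the threshold is $\lambda_q\asymp\psi$. No distinct eigenvalues are required, and $\lambda_1/\lambda_q$ may be arbitrarily large.

## 3 An Optimal ADS-based Test

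Consider $H_0:\mu_1=\dots=\mu_n$, or equivalently $G=0$. We reject when $\operatorname{tr}\hat G>C_0\psi/\alpha$.

**Theorem 3.1.**

(i) Under Assumption 2.1, the test has level at most $\alpha$. If Assumption 2.2 also holds and $\operatorname{tr}G\ge4C_0\psi/\alpha$, its power is at least $1-C\psi/\operatorname{tr}G$.

(ii) Let $0<\lambda\le\psi/24$. Every test of level $\alpha$ under Assumption 2.1 has power at most $\alpha+\sqrt{12\lambda/\psi}$ in some model of $\mathcal M$ with $\operatorname{tr}G=\lambda$.

**Remark 3.1.** The detectable root mean square deviation of the means is therefore of order $\sqrt{\psi/n}$. For bounded $K$ and $m=2,3,4$, this is $n^{-1/4}$, $n^{-1/3}$ and $n^{-3/8}$. For $m\asymp n$ it is the familiar rate $n^{-1/2}$ of cumulative sum tests.

**Remark 3.2.** For testing, ignorance of $K$ and $m$ costs at most a factor of order $\log^2n$ in $\operatorname{tr}G$. We may assume $K\le n/2$. Apply a Bonferroni correction to the $O(\log^2n)$ pairs $(K',m')$ in which $K'\in[2,n]$ is a power of two, and $m'\in[2,n/2]$ is either a power of two or at most $\lceil\log n\rceil$. One pair has $K\le K'<2K$ and either $m'=m$ or $\max(\log n,m/2)\le m'\le m$. Its value of $\psi$ is at most $C$ times the original one, by (2.1) and the last two rows of the table.

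## 4 Locations of Change Points

YFZ estimate the change points after projecting onto the ADS. The next result shows that the second step can be impossible when the first succeeds.

**Theorem 4.1.** Let $K$ be even, $n\ge4Km$, $a>0$ and $D\ge m$. There is a prior on $\mathcal M$ with a known i.i.d. error law, a known one-dimensional ADS, exactly $K$ jumps of norm $a$, and $\lambda_1\ge Kma^2/4$, which has the following property. For every data-dependent set $\hat Z$ of at most $K$ locations, the expected fraction of change points within distance $D$ of $\hat Z$ is at most
$$
4\{DK(1+a^2)^m/n\}^{1/3}.
$$

**Remark 4.1.** Take $m=3$, $K\asymp n^{2/5}$ and $a^2=n^{1/12}$. Then $\psi\asymp n^{28/60}$ and $\lambda_1\asymp n^{29/60}=o(\sqrt n)$. By Theorem 2.4 with $\alpha\to0$ slowly, $\hat q$ and $\hat P$ are consistent. Yet even with the ADS revealed, no list of $K$ locations comes within $n^{1/3}$ of more than a vanishing fraction of the changes. This is a finite-variance form of the gap between detection and recovery in sparse Gaussian mixtures (Donoho and Jin, 2004). Here the gap in jump size is a power of $n$.

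## 5 Conclusion

Under a second moment bound, the quantity $\psi$ governs estimation of the ADS operator, testing and, for $q\le\sqrt{n/m}$, recovery of the ADS. Its exponent is set by the length of the shortest segment.

Several limitations remain. The estimator uses $K$, $m$ and a variance bound, and its constants are too conservative for direct practical use. We have not determined the sharp cost of adaptation. Theorem 2.4 identifies the recovery threshold, but we do not claim that its error bound is optimal above that threshold. The class with $K=1$ and models with dependent errors are not covered by the minimax statements.

## Supplementary Material

### S1 Proof of Theorem 2.1

For $a>0$, let $\xi_i$ be i.i.d. Poisson variables with mean $a^{-2}$, and put
$$
\epsilon_i=a(\xi_i-a^{-2})v. \tag{S1}
$$
These errors are centered and $E\|\epsilon_i\|^2=1$. Adding $av$ to an observation replaces $\xi_i$ by $\xi_i+1$. The likelihood ratio of this shift is $a^2\xi_i$, which has mean $1$ and second moment $1+a^2$.

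Let $M=\lfloor n/(2m)\rfloor$, so that $n/m\le4M$, and let $k=\min(\lfloor K/2\rfloor,\lfloor\sqrt M\rfloor)\ge1$. Choose a uniformly random set $F$ of $k$ blocks among the first $M$ consecutive blocks of length $m$. Let the mean be $av$ on these blocks and zero elsewhere. Assumption 2.2 holds, and
$$
G=a^2km(1-km/n)\,v\otimes v .
$$
Choose $a$ so that the coefficient equals $\lambda$. Since $km\le n/2$, we have $ma^2\le2\lambda/k$.

The function $f(x)=m\{(1+x)^{1/m}-1\}$ is increasing and concave, with $f(0)=0$, and $\psi=Kf(2y+y^2)$. We claim that
$$
\psi\le12kf(M/k^2).
$$
If $k=\lfloor K/2\rfloor$, then $K\le3k$, $y\le\sqrt M/k$ and $\sqrt M/k\ge1$. Hence $\psi\le3kf(3M/k^2)\le9kf(M/k^2)$. If $k=\lfloor\sqrt M\rfloor$, then (2.1) gives $\psi\le4\sqrt M\le8k$, while $f(M/k^2)\ge f(1)\ge\log2$. This proves the claim.

With $\eta=24\lambda/\psi\le1$, we obtain $ma^2\le\eta f(M/k^2)\le f(\eta M/k^2)$. Equivalently,
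$$
(1+a^2)^m\le1+\eta M/k^2 .
$$
Let $F'$ be an independent copy of $F$. The expectation of a convex function of a hypergeometric count is at most that of the corresponding binomial count (Hoeffding, 1963, Theorem 4). Therefore
$$
1+\chi^2(\mathbb P_1,\mathbb P_0)=E(1+a^2)^{m|F\cap F'|}\le\Big[1+\frac kM\{(1+a^2)^m-1\}\Big]^k\le e^\eta .
$$
Thus $\operatorname{TV}\le\frac12\sqrt{e^\eta-1}\le\sqrt{\eta/2}$. ∎

*The fixed law in Remark 2.1.* Take a sum, over $l\in\mathbb Z$, of independent centered scaled Poisson variables with lattice step $2^l$ and variance $s_l=(1+|l|)^{-2}/3$. The total variance is at most one.

Let $a$ be the amplitude above for $\lambda=\psi/48$, so that $c/n\le a^2\le n$. Let $l$ be the largest integer with $4^l/s_l\le a^2$. Then $|l|\le C\log n$ and $4^l\ge ca^2/\log^2n$. Use the same prior with amplitude $2^l$. For the $l$th component alone, the likelihood ratio of a shift has second moment $1+4^l/s_l\le1+a^2$, so $\operatorname{TV}\le1/2$. Adding the other components cannot increase this distance.

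### S2 Proof of Theorem 2.2

Write $x_i=\mu_i-\bar\mu$. For sequences indexed by $0\le j<N$, put $[Z,Z']=\sum_jZ_j\odot Z'_j$ and $\|Z\|^2=\sum_j\|Z_j\|^2$.

#### S2.1 The leading terms and the dense case

The maps $T_u$ and $\Pi_{u,h}$ preserve constants, and $\Pi_{u,h}$ preserves sums. Also $n^{-1}\sum_uw\sum_j(T_uZ)_j=n\bar Z$. Since $Y-\bar Y=x+\epsilon-\bar\epsilon$ and $\bar x=0$, expanding (2.2) gives
$$
\hat G=\frac1n\sum_u\{2Q_{u,r}(x+\epsilon)-Q_{u,2r}(x+\epsilon)\}-n\bar\epsilon\otimes\bar\epsilon . \tag{S2}
$$
The partitions here are still those computed from $Y$. The last term has expected norm at most $\sqrt2\le\psi$.

The bilinear form corresponding to singleton cells is
$$
\begin{aligned}
B(Z,Z')&=\frac wn\sum_u\big\{2[T_uZ,T_{u+r}Z']-[T_uZ,T_{u+2r}Z']\big\}\\
&=\sum_{d=1}^{3r-1}\beta_d\sum_{i=1}^nZ_i\odot Z'_{i+d},
\end{aligned}
$$
where $\beta_d=r^{-2}\{2(r-|d-r|)_+-(r-|d-2r|)_+\}$. In both cases $3r-1\le m$, and
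$$
\sum_d\beta_d=1,\qquad\sum_dd\beta_d=0,\qquad\sum_d|\beta_d|\le3,\qquad\sum_d\beta_d^2\le6/r .
$$

Let $\Omega=\sum_{i=1}^n(x_{i+1}-x_i)^{\otimes2}$. For $d\le m$, at most one of any $d$ consecutive increments of $x$ is nonzero. Hence $\sum_i(x_{i+d}-x_i)^{\otimes2}=d\,\Omega$, or equivalently $\sum_ix_i\odot x_{i+d}=G-d\,\Omega/2$. It follows that $B(x,x)=G$.

Define
$$
\mathcal L=B(x,\epsilon)+B(\epsilon,x)=2\sum_i(Ax)_i\odot\epsilon_i,\qquad(Ax)_i=\frac12\sum_d\beta_d(x_{i+d}+x_{i-d}).
$$
The deterministic matrix $A$ has operator norm at most $3$. Thus $E\|\mathcal L\|_\circ^2\le8\sum_i\|(Ax)_i\|^2\le72\operatorname{tr}G$.

Take a singular value decomposition $x_i=\sum_{k\le q}\sqrt{\lambda_k}\,\phi_k(i)v_k$, with $\phi_k\in\mathbb R^n$ orthonormal and $v_k\in\mathcal H$ orthonormal. Set
$$
\Xi=\sum_{k\le q}v_k\otimes\sum_i(A\phi_k)_i\epsilon_i .
$$
Then $\mathcal L=G^{1/2}\Xi+\Xi^*G^{1/2}$ and $E\|\Xi\|_{HS}^2\le9q$. It remains to bound $\mathcal E=\hat G-G-\mathcal L$.

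In the dense case, $\mathcal E=B(\epsilon,\epsilon)-n\bar\epsilon\otimes\bar\epsilon$. The form $B$ has no diagonal terms, and each unordered pair of indices appears in it at most twice. Products belonging to different pairs are orthogonal in mean square. As $r\ge m/4$,
$$
E\|B(\epsilon,\epsilon)\|_\circ^2\le4n\sum_d\beta_d^2\le96n/m .
$$
If $m=2$, then $\psi=2\sqrt{n/m}$. If $t<12$, then (2.1) gives $y<e^6$, and hence $\psi\ge2K\log(1+y)\ge c\sqrt{n/m}$. This completes the dense case.

#### S2.2 The confidence balls

From now on the problem is sparse and $(u,h)$ is fixed. For a probe $I$ on which the mean has the constant value $\theta$, put
$$
W_I=\Phi_I(\theta),\qquad d_I=\|c_I-\theta\|+\rho_I .
$$
Say that such a probe *fails* if $\|c_I-\theta\|>\rho_I$.

**Lemma S1.** If the mean is constant on a probe $I$ of level $s$, then
$$
EW_I^{b_s}\le2^{b_s},\qquad\Pr(I\text{ fails})\le1/\Lambda,\qquad g_sd_I^2\le32\tau_sW_I^{\min(b_s,2)} .
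$$

*Proof.* We drop the subscripts on $b,g,\tau,W$ and $\Phi$. The probe has length at most $n$, so its group averages are independent. They satisfy $gE\|U_k-\theta\|^2\le1$, which gives the first bound.

Apply $1+\|\xi-\xi'\|^2\le2(1+\|\xi\|^2)(1+\|\xi'\|^2)$ to $\xi=\sqrt g(U_k-\theta)$ and $\xi'=\sqrt g(U_k-c_I)$, and take geometric means over $k$. This gives
$$
1+g\|c_I-\theta\|^2\le2\Phi(c_I)W. \tag{S3}
$$
Failure therefore implies $W>\tau$, which has probability at most $(2/\tau)^b=1/\Lambda$.

Let $U_*$ be a group average nearest to $\theta$. Then $\|U_k-U_*\|\le2\|U_k-\theta\|$ for all $k$, so $\Phi(c_I)\le\Phi(U_*)\le4W$. Hence $g\rho_I^2\le8\tau W$, and (S3) gives $g\|c_I-\theta\|^2\le8W^2$. If $b=1$, we use instead the identity $g\|c_I-\theta\|^2=W-1$. Since $W,\tau\ge1$, the last bound follows. ∎

**Lemma S2.** Let $\{I_s\}$ be a deterministic family containing at most one probe of each level $s$, with the mean constant on each probe. Then
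$$
E\max_s\,2^sm\,d_{I_s}^2\le Ct .
$$

*Proof.* We have $b_sg_s\ge\nu_s/2\ge2^sm/6$. By Lemma S1, it suffices to bound $E\max_sb_s\tau_sW_{I_s}^{\min(b_s,2)}$.

Note that $\Lambda\ge3R^{1/3}$ and $\log\Lambda\le\log t+t\le2t$. Thus $2\le L\le3t$. The number of levels is at most $1+\log_2(4R)\le4R\le e^{3L}$.

First consider the levels with $\nu_s\ge L$. There $b_s\tau_s\le2eL\le6et$. Over these levels, Jensen's inequality gives
$$
E\max_sW_{I_s}^2\le\Big(\sum_sEW_{I_s}^L\Big)^{2/L}\le4e^6 .
$$

Next consider the levels with $\nu_s<L$, if there are any. For them, $\nu_s<\log\Lambda$, $b_s\tau_s=2\nu_s\Lambda^{1/\nu_s}$ and $EW_{I_s}^{\min(b_s,2)}\le4$. For such $s\ge1$,
$$
\frac{b_s\tau_s}{b_{s-1}\tau_{s-1}}=2\Lambda^{-1/\nu_s}\le\frac2e .
$$
Their total contribution is therefore at most $C\nu_0\Lambda^{1/\nu_0}$. If $t\ge m$, then
$$
\nu_0\Lambda^{1/\nu_0}=(m-2)\,m^{1/(m-2)}(1+t/m)\le3(m+t)\le6t .
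$$
If $t<m$, then $\nu_0>t/2\ge(\log\Lambda)/4$ and $\nu_0<L\le3t$. Hence $\nu_0\Lambda^{1/\nu_0}\le3e^4t$. ∎

#### S2.3 Size and accuracy of the partition

Write $\mathcal C=\mathcal C_{u,h}$, $\Pi=\Pi_{u,h}$, $\Pi^\perp=\mathrm{Id}-\Pi$ and $\kappa=w/r$. Since $m/r\le\min(m,t)$ and $w\le2m$,
$$
\kappa\le2\min(m,t)\le\psi,\qquad\kappa(1+t/m)\le4t . \tag{S4}
$$

**Lemma S3.** $\kappa^2E|\mathcal C|\le C\psi^2$.

*Proof.* Every reach lies in the window $(u-m,u+n+m]$, whose length is at most $2n$. This window contains at most $2(K+1)$ change points. It contains at most $3n/r$ probes of level zero and at most $2n/m\le n/r$ other probes.

Mark each change point in the window, and mark the first index of each failing probe in it. By Lemma S1, the expected number of marks is at most $2(K+1)+4n/(r\Lambda)$.

Call $j$ *exceptional* if the reach of $\{j\}$ contains a mark. Each mark makes at most three indices exceptional. Form a partition by taking the exceptional indices as singletons, and cutting each remaining run into cells of length $\lceil R\rceil$ and at most one shorter cell.

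The reach of a cell from such a run contains no mark. The mean is thus constant on that reach, and the ball of every probe inside it contains this constant. So (2.3) holds, and the partition is admissible. If there are $n_e$ exceptional indices, it has at most $2n_e+1+N/R$ cells.

Now $N/R\le K^2$ and
$$
\frac n{r\Lambda}\le\frac{\min(m,t)K^2R}{\Lambda}=K^2(1+t/m)^2 .
$$
Since $\mathcal C$ has the fewest cells, $E|\mathcal C|\le CK^2(1+t/m)^2$. The lemma follows from (S4). ∎

**Lemma S4.** If $X$ is either $T_ux$ or $T_{u+h}x$, then $wE\|\Pi^\perp X\|^2\le C\psi$.

*Proof.* Each change point $z$ supplies two segment ends: the right end $z$ of one segment and the left end $z+1$ of the next. Consider the ends supplied by change points in $(u,u+n)$. There are at most $2(K+1)$ of them.

For each such end $\omega$ and each level $s$, let $I_{\omega,s}$ be the probe of level $s$ that lies in the corresponding segment and is nearest to $\omega$, if one exists. These probes are deterministic. By Lemma S2,
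$$
V_\omega=\max_s2^sm\,d_{I_{\omega,s}}^2\quad\text{satisfies}\quad EV_\omega\le Ct .
$$

Fix a cell $J\in\mathcal C$. Since $3r\le m$, all indices entering $X_j$, $j\in J$, lie in its core. The cell contributes nothing to $\|\Pi^\perp X\|^2$ if it is a singleton or if its core lies in one segment. Suppose that neither is the case.

Let $S$ be a segment meeting the core, with mean $\theta_S$. It has an end $\omega(S)$ supplied by a change point $z$ such that both $z$ and $z+1$ lie in the core. The intersection of $S$ with the reach is an interval with endpoint $\omega(S)$. Its length $\ell_S$ satisfies
$$
m\le\ell_S\le\min(n,8Rm).
$$
For the lower bound, note that $S$ either lies wholly in the reach or crosses one of its two margins of length $m$.

If $\ell_S<4m$, take $s=0$. Otherwise take $s\ge1$ with $2^{s+1}m\le\ell_S<2^{s+2}m$. In both cases the level $s$ is in use and the intersection contains a probe of that level. It therefore contains $I_{\omega(S),s}$. Writing $d_S$ for the value of $d_I$ at this probe, we have
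$$
\ell_Sd_S^2\le4V_{\omega(S)} .
$$

Let $S_*$ minimize $d_S$ among the segments meeting the core. By (2.3), $\|\theta_S-\theta_{S_*}\|\le d_S+d_{S_*}\le2d_S$.

For each of the $r$ offsets defining $X$, the sampled indices are at least $m$ apart. At most $2\ell_S/m$ of those with $j\in J$ fall in $S$. The least squares property of the cell average and Jensen's inequality now give
$$
\begin{aligned}
w\sum_{j\in J}\|(\Pi^\perp X)_j\|^2&\le w\sum_{j\in J}\|X_j-(\theta_{S_*}-\bar\mu)\|^2\\
&\le2m\sum_S\frac{2\ell_S}m\,4d_S^2\le64\sum_SV_{\omega(S)} .
\end{aligned}
$$
The cores are disjoint, so each end is used at most once. Summing over the cells and taking expectations gives the bound $C(K+1)t\le C\psi$. ∎

#### S2.4 The remainder in the sparse case

Put $X=T_ux$, $X'=T_{u+h}x$, $e=T_u\epsilon$ and $e'=T_{u+h}\epsilon$. Since $\Pi$ is an orthogonal projection,
$$
Q_{u,h}(x+\epsilon)=w\{[X,X']+[X,e']+[e,X']\}+\mathcal E_{u,h},
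$$
where
$$
\mathcal E_{u,h}=w\{[\Pi e,\Pi e']-[\Pi^\perp X,e']-[e,\Pi^\perp X']-[\Pi^\perp X,\Pi^\perp X']\}.
$$

The held-out set is periodic, and its $2rN$ indices in one period are distinct. Let $\mathcal F$ be generated by the training observations. Given $\mathcal F$, the matrix $\Pi$ is fixed, and the $2N$ variables $e_j,e'_j$ are independent and centered, with second moments at most $1/r$. Using $[\Pi e,\Pi e']=\sum_{j,k}\Pi_{jk}\,e_j\odot e'_k$ and $\sum_{j,k}\Pi_{jk}^2=|\mathcal C|$, we obtain
$$
E\big(\|w[\Pi e,\Pi e']\|_\circ^2\mid\mathcal F\big)\le2\kappa^2|\mathcal C|,
$$
$$
E\big(\|w[\Pi^\perp X,e']\|_\circ^2\mid\mathcal F\big)\le2\kappa w\|\Pi^\perp X\|^2 .
$$
The third term is treated like the second. The fourth has norm at most $\sqrt2\,w\|\Pi^\perp X\|\,\|\Pi^\perp X'\|$.

Lemmas S3 and S4, together with $\kappa\le\psi$, give $E\|\mathcal E_{u,h}\|_\circ\le C\psi$. Finally, (S2) shows that
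$$
\mathcal E=\frac1n\sum_u(2\mathcal E_{u,r}-\mathcal E_{u,2r})-n\bar\epsilon\otimes\bar\epsilon,
$$
and the triangle inequality completes the proof. ∎

### S3 Proof of Theorem 2.3

The zero estimator has error at most $\Gamma$. By Theorem 2.2, $\hat G$ has risk at most $C(\sqrt\Gamma+\psi)$. Both statements also hold for the trace.

For the lower bound, we use Le Cam's two-point inequality: if two laws are within total variation $1/2$ and their targets are at distance $\delta$, then the larger of the two risks is at least $\delta/4$. Theorem 2.1 with $\lambda=\min(\Gamma,\psi/48)$ gives the lower bound $c\min(\Gamma,\psi)$. This suffices when $\Gamma\le\psi$.

If $\Gamma>\psi$, then $\Gamma>2$. Let $\phi\in\mathbb R^n$ be a centered unit vector with a single jump at $m$. Take $\mu_i=\theta\phi(i)v$, with standard Gaussian errors along $v$ and $\theta\in\{\sqrt\Gamma-1,\sqrt\Gamma\}$. The total variation distance equals that between $N(0,1)$ and $N(1,1)$, which is below $1/2$. The targets $\theta^2v\otimes v$ differ by $2\sqrt\Gamma-1\ge\sqrt\Gamma$, both in norm and in trace. Combining the two lower bounds proves the theorem. ∎

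### S4 Proof of Theorem 2.4

(i) On the orthogonal complement of the ADS, the quadratic forms of $G$ and $\mathcal L$ vanish. By the min–max principle, at most $q$ eigenvalues of $\hat G$ exceed $\|\mathcal E\|_\circ$. Markov's inequality then gives $\Pr(\hat q>q)\le\alpha$.

Now let $q\ge1$. With probability at least $1-2\alpha$,
$$
\|\mathcal E\|_\circ\le C_0\psi/\alpha\quad\text{and}\quad\|\Xi\|_{HS}^2\le9q/\alpha .
$$
On this event, $\zeta=\|\mathcal E\|_\circ+2\|\Xi\|_{HS}^2\le\lambda_q/4$. For every $f\in\mathcal H$,
$$
|\langle f,\mathcal Lf\rangle|\le\tfrac12\langle f,Gf\rangle+2\|\Xi f\|^2 .
$$
Therefore
$$
\hat G\succeq G/2-\zeta\,\mathrm{Id}. \tag{S5}
$$
The $q$th largest eigenvalue of $\hat G$ is thus at least $\lambda_q/4>C_0\psi/\alpha$, and $\hat q=q$.

Let $\hat V:\mathbb R^q\to\mathcal H$ have the leading orthonormal eigenfunctions of $\hat G$ as its columns, and let $\hat D$ be the diagonal matrix of their eigenvalues. With $P^\perp=\mathrm{Id}-P$,
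$$
P^\perp\hat V=P^\perp\hat G\hat V\hat D^{-1}=P^\perp(\Xi^*G^{1/2}+\mathcal E)\hat V\hat D^{-1}.
$$
By (S5), $\hat V^*G\hat V\preceq2\hat D+2\zeta\,\mathrm{Id}\preceq4\hat D$. Hence $G^{1/2}\hat V\hat D^{-1}$ has operator norm at most $4/\sqrt{\lambda_q}$. It follows that
$$
\|\hat P-P\|_{HS}=\sqrt2\,\|P^\perp\hat V\|_{HS}\le4\sqrt2\Big(\frac{\|\Xi\|_{HS}}{\sqrt{\lambda_q}}+\frac{\|\mathcal E\|_{HS}}{\lambda_q}\Big),
$$
which gives the stated bound.

(ii) The assertion about $q$ follows from Theorem 2.1, since the total variation distance is below $1/2$.

For the second assertion, take orthonormal $v_1,v_2$. Use the construction of Theorem 2.1 with $2\lambda$ in place of $\lambda$, and multiply its means and errors by $2^{-1/2}$. Place independent copies of these errors along $v_1$ and $v_2$, so that Assumption 2.1 holds.

Placing the signal along $v_l$ gives a mixture with $G=\lambda\,v_l\otimes v_l$. Each of the two mixtures is within $\sqrt{24\lambda/\psi}$ of the common zero-mean law. They are therefore within $1/2$ of each other. Their projections are at distance $\sqrt2$, and the assertion follows by testing between them. ∎

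### S5 Proof of Theorem 3.1

Under $H_0$ we have $\hat G=\mathcal E$, and Markov's inequality controls the level.

If $\operatorname{tr}G\ge4C_0\psi/\alpha$, acceptance implies $|\operatorname{tr}\mathcal L|>\operatorname{tr}G/2$ or $|\operatorname{tr}\mathcal E|\ge\operatorname{tr}G/4$. By Theorem 2.2, this has probability at most $(288+4C_0\psi)/\operatorname{tr}G$. Since $\psi\ge2$, part (i) follows.

Part (ii) follows from Theorem 2.1 by averaging the power over the prior. ∎

### S6 Proof of Theorem 4.1

Use the errors (S1). Put $k=K/2$ and $M=\lceil n/(Km)\rceil$. Starting at index one, form $k$ consecutive zones, each consisting of $M+1$ blocks of length $m$. They occupy at most $n/2+Km\le3n/4$ indices.

Independently in each zone $g$, choose a block $F_g$ uniformly among the last $M$ blocks and give it mean $av$. All other means are zero. There are exactly $K$ changes, Assumption 2.2 holds, and $\lambda_1=a^2km(1-km/n)\ge Kma^2/4$.

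Let $\hat S_g$ be the set of eligible blocks in zone $g$ having a boundary within distance $D$ of $\hat Z$. Each location accounts for at most $2D/m+2\le4D/m$ blocks. Hence $\sum_g|\hat S_g|\le8Dk/m$, and for every $s>0$,
$$
\frac1k\sum_g\Pr(|\hat S_g|>s)\le\frac{8D}{ms}.
$$

Let $E_g$ denote expectation when zone $g$ has zero mean and the other zones follow the prior. Let $\mathcal Z_j$ be the likelihood ratio for shifting eligible block $j$ of zone $g$, so that $E_g\mathcal Z_j^2=(1+a^2)^m$. The Cauchy–Schwarz inequality gives
$$
\Pr(F_g\in\hat S_g,\ |\hat S_g|\le s)=\frac1ME_g\Big[\mathbf 1\{|\hat S_g|\le s\}\sum_{j\in\hat S_g}\mathcal Z_j\Big]\le\Big\{\frac{s(1+a^2)^m}M\Big\}^{1/2}.
$$

The expected fraction in the theorem is at most $k^{-1}\sum_g\Pr(F_g\in\hat S_g)$. Put $\gamma=DK(1+a^2)^m/n$ and $s=4(D/m)\gamma^{-1/3}$. Each of the two bounds above is then at most $2\gamma^{1/3}$. ∎

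## References

Aue, A., G. Rice, and O. Sönmez (2018). Detecting and dating structural breaks in functional data without dimension reduction. *J. R. Stat. Soc. B* 80, 509–529.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Berkes, I., R. Gabrys, L. Horváth, and P. Kokoszka (2009). Detecting changes in the mean of functional observations. *J. R. Stat. Soc. B* 71, 927–946.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* 48, 1148–1185.

Cho, H. and C. Kirch (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. *Ann. Inst. Statist. Math.* 74, 653–684.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45, 923–958.

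Comminges, L., O. Collier, M. Ndaoud, and A. B. Tsybakov (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49, 1347–1377.

Davies, P. L. and A. Kovac (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29, 1–65.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Frick, K., A. Munk, and H. Sieling (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76, 495–580.

Hao, N., Y. S. Niu, and H. Xiao (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* 17. arXiv:2108.09431.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hsu, D. and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17(18), 1–40.

Li, M., Y. Chen, T. Wang, and Y. Yu (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987, revised 2025.

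Müller, H.-G. and U. Stadtmüller (1999). Discontinuous versus smooth regression. *Ann. Statist.* 27, 299–337.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Ramsay, J. O. and B. W. Silverman (2005). *Functional Data Analysis*, 2nd ed. Springer.

Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. *Ann. Statist.* 51, 1586–1610.

Yu, L., L. Feng, and X. Zhu (2025). Functional change point detection via adjacent deviation subspace. arXiv:2506.15143.

Yu, L., L. Zhu, R. Zhu, and X. Zhu (2026). Kernel mean embedding deviation subspace for unsupervised learning with heterogeneous data. *J. Mach. Learn. Res.* 27(97), 1–52.

Zhao, P. and L. Feng (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.

Zhu, X., L. Yu, J. Huang, J. Liu, and L. Zhu (2025). Moment deviation subspaces of dimension reduction for high-dimensional data with change structure. *Statist. Sinica* 35, 737–759.
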